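# A Sharp Limit on Choosing Between Regular and Degree Corrected Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network cross-validation is used to decide whether a network needs degree correction while the number of communities is left open. We determine how many candidate blocks any method for this task can allow. Consider a degree corrected block model with $n$ nodes, a fixed number of communities and a positive nonsingular connectivity matrix. Its degree parameters are drawn independently from positive analytic densities on intervals bounded away from zero. Suppose the degrees are of order $d$, with $\log n\ll d\ll n/\log^2 n$, and the expected degrees in community $k$ range from $d_k^-$ to $d_k^+$. We prove a sharp threshold at

$$m_n^*=\frac1\pi\sqrt{\log\big(nd^{-1/4}\big)}\;\sum_k\Big(\sqrt{d_k^+}-\sqrt{d_k^-}\Big).$$

A mixture of regular block models with at most $(1+\epsilon)m_n^*$ blocks approximates the law of the whole network in total variation. Conversely, an explicit test that uses population parameters of the degree corrected model separates it from every regular block model of the same sparsity with at most $(1-\epsilon)m_n^*$ blocks. Both proofs rest on block-wise splitting of the adjacency matrix.

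## 1 Introduction

Unequal degrees in a network have two standard explanations. The degree corrected block model (DCBM; Karrer and Newman, 2011) gives each node its own degree parameter. The regular stochastic block model (SBM; Holland et al., 1983) can instead divide each community into several blocks of different degree. On the political blog data, for example, a sequential SBM fit finds 17 groups, largely stratified by degree (Lei, 2016), while the usual DCBM fit has two.

Chen and Lei (2018, Section 3.2) proposed to settle such cases by *network cross-validation* (NCV), which selects the model type and the number of communities together. Their theory excludes under-selection among SBMs when the candidate set is fixed. For the choice of model type the size of this set matters, because an SBM imitates a DCBM better as it gains blocks. This raises the question of how large the candidate set can be before the choice becomes impossible.

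Later work does not locate this limit. Li et al. (2020) and Chakrabarty et al. (2025) develop other splitting schemes with guarantees against under-selection. Yang et al. (2025) add a penalty and obtain consistent selection between model classes, for a true model with a fixed number of communities. Yan et al. (2014) and Mukherjee and Sen (2017) test for degree correction with a given number of blocks. The closest result is due to Lei (2016, Section 3.3). His goodness-of-fit test rejects an $m$-block SBM against a DCBM with continuous degree parameters when $\sqrt n\rho/m^{7/2}\to\infty$, where $\rho$ is the scale of the edge probabilities.

In this paper we find the limit, including its leading constant, under the assumptions listed in the abstract. It has order $\sqrt{d\log n}$. Above it, every procedure that recognizes the DCBM also reports a DCBM with few communities on an SBM with a diverging number of blocks. This applies to NCV with any estimator, loss, penalty or number of folds. Below it, the two model types can be separated, even where neighboring degree classes are too close for individual nodes to be classified.

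There is a related problem for independent observations. Zhang (2009) and Ma et al. (2024) determine, up to constant factors, how many components are needed to approximate a Gaussian mixture. Their tools, moment matching and trigonometric moments, have counterparts in our proofs. The exact constant for networks requires two further ideas. The first is to remove the dependence between nodes with negligible change in their information, which we do with the block-wise split of Chen and Lei. The second is to randomize the approximating SBM separately in many degree ranges. This produces the factor $d^{-1/4}$, and our test shows that the factor is exact.

Section 2 describes the construction and the test, and states the main theorem. Section 3 gives a cruder bound for all degree distributions and sparsity levels. Section 4 discusses what remains open. Proofs are in Appendix A.

## 2 The limit of model type selection

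Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. In the DCBM the pairs $(g_i,\psi_i)$ are i.i.d. in $\{1,\dots,K\}\times[0,1]$. Given these pairs, the edges are independent with

$$P(A_{ij}=1)=\rho\,\psi_i\psi_jB_0(g_i,g_j),\qquad i<j. \tag{1}$$

Write $Q_n$ for the law of $A$, and put $d=n\rho$. Only $\rho$ depends on $n$. We make three assumptions.

- **(A1)** Each of the $K\ge1$ communities has positive probability. The matrix $B_0$ is symmetric and nonsingular, with entries in $(0,1]$.
- **(A2)** Given $g_i=k$, the parameter $\psi_i$ has a density $f_k$ on $[a_k,1]$, where $0<a_k<1$. The density is positive and real analytic on this closed interval.
- **(A3)** $d/\log n\to\infty$ and $\rho\log^2n\to0$.

Assumption (A2) covers truncated power laws and the uniform distribution on $[0.2,1]$ used in the simulations of Chen and Lei.

Put $\gamma_k=E[B_0(k,g_1)\psi_1]$. To first order, the expected degrees in community $k$ fill the interval from $d_k^-=a_k\gamma_kd$ to $d_k^+=\gamma_kd$. We work on the square root scale and define

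$$\theta_i=2\sqrt{\gamma_{g_i}d\,\psi_i},\qquad I_k=\Big[2\sqrt{d_k^-},\,2\sqrt{d_k^+}\Big],\qquad L=\sum_k|I_k|,$$

$$\ell=\sqrt{\log n},\qquad \Omega_*=\sqrt{\log(nd^{-1/4})},\qquad m_n^*=\frac{L\Omega_*}{2\pi}. \tag{2}$$

Thus $L\asymp\sqrt d$, $\ell=o(\sqrt d)$ and $\frac34\ell^2\le\Omega_*^2\le\ell^2$.

Let $\mathcal S_n(m)$ be the set of laws of SBMs with a fixed membership vector, at most $m$ blocks, and all edge probabilities at most $\rho$. The block sizes and the connectivity matrix are otherwise arbitrary. The smallest attainable error in choosing the model type is

$$\operatorname{err}_n(m)=\inf_T\Big\{Q_n(T=\mathrm{SBM})+\sup_{P\in\mathcal S_n(m)}P(T=\mathrm{DCBM})\Big\},$$

where $T$ ranges over all rules, possibly randomized.

### 2.1 Hiding blocks by block-wise splitting

We first describe the lower bound informally. The edges of node $i$ determine $\theta_i$ with standard error about one. Confining $\theta_i$ to a lattice of spacing $2\pi/\Omega$ therefore changes the law of those edges by a relative amount of about $e^{-\Omega^2/2}$. Doing this for all nodes gives an SBM with about $L\Omega/(2\pi)$ blocks.

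We cut the intervals $I_k$ into $R\asymp\sqrt d/\ell$ windows and shift the lattice independently in each. If the nodes supplied independent observations, the chi-square distance from the DCBM would be about $n^2e^{-2\Omega^2}/R$. This vanishes once $\Omega$ exceeds $\Omega_*$ by a constant factor.

The nodes do not supply independent observations, since each edge involves two of them. We therefore change the parameters one small group of nodes at a time. Given the parameters outside a group, its rows in the off-diagonal block are independent, as in NCV. Its diagonal block can be generated from separate coin flips at each node, and these flips add only a vanishing fraction to the information about each node.

### 2.2 A collision test

In an SBM with few blocks, many pairs of nodes have exactly the same expected degree. The test estimates how often two nodes of similar degree collide in this way. It uses the Fejér kernel

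$$F(x)=\int_{-1}^1(1-|u|)e^{\mathrm iux}\,du=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,$$

which satisfies $0\le F\le F(0)=1$ and $\int F=2\pi$. The use of this kernel to control multiplicities goes back to Montgomery (1973).

Define probability vectors $v_1,\dots,v_K$ by

$$v_{kl}=B_0(k,l)\,E[\psi_1\mathbf 1\{g_1=l\}]/\gamma_k.$$

They are distinct because $B_0$ is nonsingular. Let $\Delta$ be their smallest pairwise distance in the 1-norm $|\cdot|_1$, with $\Delta=1$ if $K=1$.

**Algorithm 1: collision test**

**Input:** $A$, a number $\epsilon\in(0,1)$, and the quantities $K$, $d$, $I_k$, $v_k$. Set $\delta=\epsilon/10$, $\Omega=(1-\delta)\Omega_*$, $h=2\pi/\Omega$, $r=C_0\ell$ and $w=r/\delta$. Here $C_0$ is a large constant, chosen in Section A.3.

1. Split the nodes uniformly at random into $\mathcal N_0,\mathcal N_1,\mathcal N_2$, of sizes $n_0=n_2=\lfloor\delta n\rfloor$ and $n_1=n-2n_0$. Put $\sigma=\sqrt{n_1/n}$.
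2. Divide $\mathcal N_0$ into $K$ groups by spherical spectral clustering of its subgraph (Lei and Rinaldo, 2015).
3. In each interval $\sigma I_k$, place as many windows of length $w$ as possible, at distance at least $3r$ from each other and from the endpoints. Let $R$ be the total number of windows.
4. For each ordering of the $K$ groups, do the following.

   (a) For $i\in\mathcal N_2$, let $Y_{il}$ be $n_1/n_0$ times the number of neighbors of $i$ in group $l$. Put $\hat\theta_i=2|Y_i|_1^{1/2}$ and $D_i=\sum_{j\in\mathcal N_1}A_{ij}$.

   (b) For each window $W$ placed in $\sigma I_k$, form the cell
   $$c=\Big\{i\in\mathcal N_2:\ \hat\theta_i\in W,\ \big|Y_i/|Y_i|_1-v_k\big|_1\le\Delta/3\Big\}.$$
   Let $n_c$ be its size, let $x_c$ be the center of $W$, and put $t_c=2\Omega/x_c$.

   (c) Accept the ordering if $n_c\ge n/\sqrt d$ for all cells and
   $$\hat q:=\frac1R\sum_c\frac1{n_c(n_c-1)}\sum_{i\ne j\in c}\int_{-1}^1(1-|u|)(1+\mathrm iut_c)^{D_i}(1-\mathrm iut_c)^{D_j}\,du\ \le\ (1+3\delta)\frac hw .$$

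5. Output DCBM if some ordering is accepted, and SBM otherwise.

### 2.3 Theoretical properties

**Theorem 1 (Sharp threshold).** Assume (A1)–(A3) and fix $\epsilon\in(0,1)$.

(a) There are mixtures $\tilde Q_n$ of members of $\mathcal S_n((1+\epsilon)m_n^*)$ with $\mathrm{TV}(Q_n,\tilde Q_n)\to0$. Hence
$$\operatorname{err}_n\big((1+\epsilon)m_n^*\big)\to1.$$

(b) Algorithm 1 outputs DCBM with probability tending to one under $Q_n$. It outputs SBM with probability tending to one uniformly over $\mathcal S_n((1-\epsilon)m_n^*)$. Hence
$$\operatorname{err}_n\big((1-\epsilon)m_n^*\big)\to0.$$

For the joint choice of model type and number of communities, the theorem has the following consequence.

**Corollary 2.** Assume (A1)–(A3) and fix $\epsilon\in(0,1)$. Suppose a selection procedure returns "DCBM with $K$ communities" with probability tending to one under $Q_n$. Then it returns the same answer, with probability tending to one, on some sequence of SBMs with nonsingular connectivity matrices and between $(1-\epsilon)m_n^*$ and $(1+\epsilon)m_n^*$ nonempty blocks.

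**Remark 1.** The connectivity matrices in Corollary 2 have nearly equal rows, so there is no conflict with consistency results for a fixed matrix. The corollary rules out a uniform guarantee against under-selection for joint candidate sets of this size. By Theorem 1(b), no condition on the separation of rows is needed to identify the model type below the threshold.

**Remark 2.** The threshold depends on the densities only through their supports and the means $\gamma_k$. If $d=n^{\alpha+o(1)}$, then $\Omega_*^2\sim(1-\alpha/4)\log n$, so the factor $d^{-1/4}$ changes the leading constant whenever $\alpha>0$.

## 3 General degree parameters and sparsity levels

If the constant is not required, the impossibility result needs none of (A1)–(A3).

**Theorem 3.** In model (1), let the law of $(g_1,\psi_1)$ be arbitrary, let $B_0$ be any symmetric matrix with entries in $[0,1]$, and let $\rho\le1$ and $n\ge2$. There is an SBM with i.i.d. memberships and at most

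$$K\Big\lceil\sqrt{3(d+3\log n)\log n}\,\Big\rceil$$

blocks whose law is within $5/n$ of $Q_n$ in total variation.

The proof reduces the problem to moment matching for binomial mixtures, a technique used by Tian et al. (2017) and Vinayak et al. (2019).

The proof of Theorem 1(b) uses only positivity and continuity of the $f_k$ on $[a_k,1]$. For such densities, under (A1) and (A3), the critical number of blocks therefore still has order $\sqrt{d\log n}$.

## 4 Discussion

**Cross-validation and the threshold.** We do not claim that NCV attains $m_n^*$, and a heuristic calculation suggests that it does not. Rounding the degree parameters to $m$ levels costs about $d^2/m^2$ in squared loss, while estimating them costs about $d$. These balance at $m\asymp\sqrt d$, a factor $\sqrt{\log n}$ below the threshold. The collision test goes further because it pools evidence across nodes without estimating their individual parameters.

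**Further extensions.** The exact constant remains open for $d\asymp\log n$, for networks denser than (A3) allows, and for densities that are not analytic. Algorithm 1 is designed to prove sharpness. It takes population quantities as input, and its constants are not tuned for finite samples.

## Appendix A. Proofs

In Sections A.2 and A.3, constants may depend on $\epsilon$ and the fixed model parameters, and $n$ is sufficiently large. All $o(1)$ terms are uniform over nodes and windows.

### A.1 Preliminary results

We use Gauss quadrature in the following form. For any probability measure on a compact interval and any $q\ge1$, there is a probability measure on that interval with at most $q$ atoms and the same moments up to order $2q-1$.

The next lemma is a finite-interval version of the classical error bound for the trapezoidal rule (see Trefethen and Weideman, 2014).

**Lemma 4.** Let $h=2\pi/\Omega\le1$ and $0<\kappa\le2$, and let $J$ be a compact interval of length at least 2. Let $\Phi$ be real on $J$ and analytic near the rectangle $\{x+\mathrm it:x\in J,\ |t|\le\Omega/\kappa\}$, with $|\Phi''|\le\kappa$ on the rectangle. Put $G=e^\Phi$, and let $G_\partial$ be the maximum of $G$ over the points of $J$ within $h$ of an endpoint. Then for every real $u$,

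$$\Big|h\sum_{x\in(u+h\mathbb Z)\cap J}G(x)-\int_JG\Big|\le4e^{-\Omega^2/(2\kappa)}\int_JG+4G_\partial .$$

*Proof.* Let $x_-$ and $x_+$ be the first and last points of $u+h(\mathbb Z+\frac12)$ in $J$. Replacing $J$ by $[x_-,x_+]$ changes the difference on the left by at most $2hG_\partial$.

Apply the residue theorem to $G(z)\cot(\Omega(z-u)/2)$. It shows that the new difference equals

$$2\operatorname{Re}\int_\Gamma\frac{G(z)}{e^{-\mathrm i\Omega(z-u)}-1}\,dz,$$

where $\Gamma$ is the polygonal path through $x_-$, $x_-+\mathrm i\Omega/\kappa$, $x_++\mathrm i\Omega/\kappa$, $x_+$.

Since $\Phi'$ is real on $J$, Taylor's formula gives $|G(x+\mathrm it)|\le G(x)e^{\kappa t^2/2}$. On the horizontal side the denominator has modulus at least $\frac12e^{\Omega^2/\kappa}$, which gives the first term of the bound. On a vertical side its modulus is $1+e^{\Omega t}$. Each vertical side thus contributes at most $2G_\partial\int_0^\infty e^{-\Omega t/2}dt\le hG_\partial$. ∎

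### A.2 Proof of Theorem 1(a)

In this section set

$$\delta=\epsilon/8,\quad\Omega=(1+\delta)\Omega_*,\quad h=2\pi/\Omega,\quad s=\sqrt{2/\delta},\quad r=8s\ell,\quad w=2r/\delta .$$

Given $g_i=k$, the density of $\theta_i$ is $p_k(\theta)=d^{-1/2}\varphi_k(\theta/\sqrt d)$ for a fixed positive analytic function $\varphi_k$. Hence $\log p_k$ extends analytically to a complex neighborhood of $I_k$ with radius of order $\sqrt d$, and $(\log p_k)''=O(1/d)$ there.

**Step 1: the construction.** Under the DCBM, let $y_i=\theta_i+\zeta_i$, where the $\zeta_i$ are independent with density proportional to $e^{-x^2/(2s^2)}$ on $[-r,r]$. Put $J_i=[y_i-r,y_i+r]$.

Call node $i$ *interior* if $J_i\subset I_{g_i}$, and give it the *tag* $(g_i,y_i)$. Otherwise call it a *boundary* node. Its tag then records only $g_i$ and which end of $I_{g_i}$ is crossed.

Given the tags, the $\theta_i$ are independent. For a boundary node, $\theta_i$ lies in a known interval of length $2r$. For an interior node with tag $(k,y)$, it has density proportional to

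$$G_0(\theta)=p_k(\theta)e^{-(\theta-y)^2/(2s^2)},\qquad\theta\in J_i .$$

Cut each $I_k$ into $\lceil|I_k|/w\rceil$ windows of length at most $w$. Their total number is $R=(1+o(1))L/w\asymp\sqrt d/\ell$. Assign an interior node $i$ to the window $c(i)$ of $I_{g_i}$ containing $y_i$.

To define $\tilde Q_n$, draw the tags from the same law. Draw independent shifts $U_c$, uniform on $[0,h)$, one for each window. Given the tags and shifts, draw the parameters independently as follows.

- For an interior node, draw $\theta_i$ from $(U_{c(i)}+h\mathbb Z)\cap J_i$ with probabilities proportional to $G_0$.
- For a boundary node, replace the conditional law of $\psi_i$ by its Gauss quadrature with $q=\lceil C_1\log n\rceil$ atoms. The constant $C_1$ is chosen in Step 2.

Finally, generate the edges by (1).

Given the parameters, this is an SBM whose blocks are the distinct values of $(g_i,\psi_i)$. Their number is at most

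$$R\Big(\frac{w+2r}h+1\Big)+2Kq=(1+o(1))(1+\delta)^2m_n^*\le(1+\epsilon)m_n^* .$$

It remains to bound the total variation distance. We condition on the tags. With probability tending to one they have two properties:

$$n_c\le Cn/R\quad\text{for all windows }c, \tag{3}$$

where $n_c$ is the number of nodes assigned to $c$, and

$$\rho\sum_jB_0(k,g_j)\psi_j=(1+o(1))\gamma_kd \tag{4}$$

for all $k$ and all vectors $\psi$ compatible with the tags. Property (3) is a Chernoff bound, since each window has probability $O(1/R)$ and $n/R\ge\sqrt n$. Property (4) follows from the law of large numbers, since a tag determines $\psi_j$ to within $O(\ell/\sqrt d)=o(1)$. Fix tags with these properties.

**Step 2: boundary nodes.** We replace their laws one at a time. Given all other parameters, the row of a boundary node $i$ consists of independent Bernoulli$(\beta_j\psi_i)$ variables with $\beta_j\le\rho$. The other edges do not involve $\psi_i$. Both laws of $\psi_i$ are supported on an interval $[\psi_0-\tau,\psi_0+\tau]$, with $\psi_0\ge\min_ka_k$ and $\tau=O(\ell/\sqrt d)$.

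The probability of any event for this row is a polynomial $H(\psi_i)$. For complex $z$ with $|z-\psi_0|=2\tau$, the Cauchy–Schwarz inequality gives

$$|H(z)|^2\le\prod_j\Big(1+\frac{\beta_j|z-\psi_0|^2}{\psi_0(1-\beta_j\psi_0)}\Big)\le n^{2C}.$$

By Cauchy's estimates, the Taylor polynomial of degree $q$ at $\psi_0$ approximates $H$ on the interval to within $n^C2^{-q}$. This polynomial has the same mean under both laws.

For $C_1$ large, each replacement therefore costs at most $n^{-2}$ in total variation. All boundary nodes together cost at most $n^{-1}$.

**Step 3: block-wise splitting.** Divide the windows into $V=\min(R,\lceil\log n\rceil)$ groups of at most $2R/V$ windows each. Let $\mathcal M_1,\dots,\mathcal M_V$ be the corresponding sets of nodes. By (3), $|\mathcal M_v|=O(n/V)=o(n)$.

We replace the continuous laws by the lattice laws one set at a time. It suffices to show that each replacement costs $O(n^{-\delta/2})$.

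Fix $v$ and condition on the parameters outside $\mathcal M_v$. They have the same law before and after this replacement, and they are independent of the parameters inside. For $i<j$ in $\mathcal M_v$, generate the edge as

$$A_{ij}=Z_{ij}X_{ij}X_{ji},$$

where the factors are independent given the parameters, with

$$Z_{ij}=Z_{ji}\sim\mathrm{Bernoulli}(4\rho B_0(g_i,g_j)),\quad X_{ij}\sim\mathrm{Bernoulli}(\psi_i/2),\quad X_{ji}\sim\mathrm{Bernoulli}(\psi_j/2).$$

The graph $Z$ does not depend on $\psi$. By Bernstein's inequality, all its degrees are $O(d/V+\log n)=o(d)$, except with probability $n^{-1}$. Condition on such a $Z$.

For $i\in\mathcal M_v$, let $X_i$ collect the edges $A_{ij}$ with $j\notin\mathcal M_v$ and the coins $X_{ij}$ with $Z_{ij}=1$. The matrix $A$ is a function of these vectors and of independent edges whose law does not change. It is therefore enough to compare the two laws of $(X_i)_{i\in\mathcal M_v}$.

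Given the parameters, the $X_i$ are independent. If $g_i=k$, the coordinates of $X_i$ are independent Bernoulli$(\beta_j\psi_i)$ variables, where by (4)

$$0<\beta_j\le\tfrac12,\qquad\sum_j\beta_j=(1+o(1))\gamma_kd,\qquad\sum_j\beta_j^2=o(d). \tag{5}$$

**Step 4: a single node.** Fix $i\in\mathcal M_v$ with tag $(k,y)$. Let $\mathcal L_x(\theta)$ be the probability of $X_i=x$ given $\theta_i=\theta$, and put $G_x=G_0\mathcal L_x$. Let $P_i$ be the law of $X_i$ when $\theta_i$ is continuous. Define

$$\Lambda_i(u,x)=\frac{h\sum_{\theta\in(u+h\mathbb Z)\cap J_i}G_x(\theta)}{\int_{J_i}G_x},$$

and let $z_i(u)$ be the same ratio for $G_0$. The lattice law of $X_i$ with shift $u$ has density $\Lambda_i(u,\cdot)/z_i(u)$ with respect to $P_i$. For $U$ uniform on $[0,h)$, the definitions give

$$E_U\Lambda_i(U,x)=1,\qquad E_{P_i}\Lambda_i(u,X_i)=z_i(u). \tag{6}$$

We claim that there is a set $E_i$ with $P_i(E_i^c)=O(n^{-3})$ such that, for all $u$ and all $x\in E_i$,

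$$z_i(u)=1+O(n^{-3}),\qquad|\Lambda_i(u,x)-1|\le\eta:=5e^{-(1+\delta)\Omega_*^2/2}. \tag{7}$$

All complex $\theta$ used below are within $O(\ell)$ of $y$. Thus $\theta=(1+o(1))y$, and $\psi=\theta^2/(4\gamma_kd)$ satisfies $|\beta_j\psi|\le2/3$.

For the first claim, $(\log G_0)''=-\delta/2+O(1/d)$. Apply Lemma 4 with $\kappa=\delta$. We have $e^{-\Omega^2/(2\delta)}\le n^{-3}$. Relative to the integral, the endpoint term is $O(e^{-(r-1)^2/(2s^2)})=O(n^{-30})$. This proves the estimate for $z_i$.

For the second claim, let $S$ be the number of ones in $x$. Let $E_i$ be the set of $x$ satisfying two conditions:

1. $S=(1+o(1))y^2/4$.
2. The posterior density $G_x/\int_{J_i}G_x$ has mass at most $n^{-4}$ outside $[y-r/2,y+r/2]$.

By (5) and Bernstein's inequality, the first condition, with a suitable deterministic $o(1)$, fails with probability at most $n^{-3}$. The mean of the posterior mass in the second condition is the corresponding prior mass, which is $O(n^{-8})$. By Markov's inequality, that condition fails with probability $O(n^{-4})$.

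For $x\in E_i$, differentiation gives

$$(\log\mathcal L_x)''=-\frac{2S}{\theta^2}-\frac1{2\gamma_kd}\sum_{j:x_j=0}\frac{\beta_j}{1-\beta_j\psi}-\frac{\psi}{\gamma_kd}\sum_{j:x_j=0}\frac{\beta_j^2}{(1-\beta_j\psi)^2}.$$

Note that $\sum_{j:x_j=1}\beta_j\le(S\sum_j\beta_j^2)^{1/2}=o(d)$. By (5), the three terms are $-\frac12+o(1)$, $-\frac12+o(1)$ and $o(1)$. Hence

$$(\log G_x)''=-1-\delta/2+o(1).$$

In particular, the posterior density is log-concave on $J_i$. It is at least $1/(2r)$ at some point of $[y-r/2,y+r/2]$. Suppose it exceeded $n^{-4}$ at a point within $h$ of an endpoint of $J_i$. It would then exceed $n^{-4}$ everywhere between these two points, which contradicts the second condition because $r/2-h>1$.

Lemma 4 with $\kappa=1+\delta$ now bounds $|\Lambda_i-1|$ by $4e^{-\Omega^2/(2+2\delta)}+4n^{-4}\le\eta$. This proves (7).

**Step 5: the second moment.** We use the standard second moment method for mixtures (Ingster and Suslina, 2003). Expectations over the $X_i$ are taken under $\bigotimes_iP_i$, and $U=(U_c)$ denotes the vector of shifts. The likelihood ratio for the replacement is

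$$W^*=E_U\prod_{i\in\mathcal M_v}\frac{\Lambda_i(U_{c(i)},X_i)}{z_i(U_{c(i)})}.$$

Define its truncated version by

$$\xi_i(u,x)=(\Lambda_i(u,x)-1)\mathbf 1\{x\in E_i\},\qquad W=E_U\prod_i\big(1+\xi_i(U_{c(i)},X_i)\big).$$

If $X_i\in E_i$ for all $i$, then $W^*=(1+O(n^{-2}))W$. The total variation distance therefore satisfies

$$E(1-W^*)_+\le E|W-1|+O(n^{-2}). \tag{8}$$

Put $b_i(u)=E\xi_i(u,X_i)$. By (6), (7) and $\Lambda_i\ge0$,

$$b_i(u)\le z_i(u)-P_i(E_i)\le Cn^{-3}.$$

Also $b_i$ has mean zero over a uniform shift, so its mean absolute value is at most $2Cn^{-3}$. It follows that

$$EW=E_U\prod_i\big(1+b_i(U_{c(i)})\big)\ge1-O(n^{-2}).$$

Next put $\kappa_i(u,u')=E[\xi_i(u,X_i)\xi_i(u',X_i)]$. This is bounded in modulus by $\eta^2$, and by (6) it has mean zero over independent uniform shifts. Let $U'$ be an independent copy of $U$. Then

$$
\begin{aligned}
EW^2&=E_{U,U'}\prod_i\Big(1+b_i(U_{c(i)})+b_i(U'_{c(i)})+\kappa_i(U_{c(i)},U'_{c(i)})\Big)\\
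&\le e^{2Cn^{-2}}\prod_cE\exp\Big(\sum_{i:c(i)=c}\kappa_i(U_c,U_c')\Big)\\
&\le\exp\Big(2Cn^{-2}+\frac12\sum_cn_c^2\eta^4\Big).
\end{aligned}
$$

The first inequality uses that all factors are nonnegative, and the second is Hoeffding's lemma.

Since $e^{-2\Omega_*^2}=\sqrt d/n^2$, property (3) gives

$$\sum_cn_c^2\eta^4\le\frac{Cn^2}{R}e^{-2(1+\delta)\Omega_*^2}\le C'\ell\,e^{-2\delta\Omega_*^2}\le n^{-\delta}.$$

Thus $E(W-1)^2=O(n^{-\delta})$, and (8) is $O(n^{-\delta/2})$.

Summing over the $V\le\lceil\log n\rceil$ replacements proves $\mathrm{TV}(Q_n,\tilde Q_n)\to0$. Finally, $\operatorname{err}_n((1+\epsilon)m_n^*)\ge1-\mathrm{TV}(Q_n,\tilde Q_n)$. ∎

### A.3 Proof of Theorem 1(b)

We now use the notation of Algorithm 1. In particular,

$$R=(1+o(1))\frac{\sigma L}{(1+3\delta)w}\asymp\frac{\sqrt d}{\ell},\qquad\frac hw\asymp\ell^{-2}.$$

Steps 1 and 2 hold uniformly over all graphs with independent edges and probabilities $P_{ij}\le\rho$, and simultaneously for the $K!$ orderings. After conditioning on $(g,\psi)$, they cover both model types.

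**Step 1: the cells.** For $i\in\mathcal N_2$, put

$$\lambda_i=\sum_{j\in\mathcal N_1}P_{ij},\qquad\vartheta_i=2\sqrt{\lambda_i}.$$

Let $\bar Y_i$ be the mean of $Y_i$ given the split and the groups in $\mathcal N_0$. With probability $1-O(n^{-1})$, the following hold for all $i\in\mathcal N_2$.

- By Bernstein's inequality, $|Y_i-\bar Y_i|_1\le C\ell\sqrt d$.
- By Hoeffding's inequality for sampling without replacement, both $|\bar Y_i|_1$ and $\lambda_i$ are within $C\rho\ell\sqrt n\le C\ell\sqrt d$ of $(n_1/n)\sum_jP_{ij}$.

Choose $C_0$ large enough. Then every node with $\max(\hat\theta_i,\vartheta_i)\ge\min_k(d_k^-)^{1/2}$ satisfies

$$|\hat\theta_i-\vartheta_i|\le r,\qquad\Big|\frac{Y_i}{|Y_i|_1}-\frac{\bar Y_i}{|\bar Y_i|_1}\Big|_1=o(1). \tag{9}$$

Since $\sigma>1/2$, this includes every node in a cell. We work on this event from now on.

**Step 2: the statistic.** Define

$$\bar q_c=\frac1{n_c(n_c-1)}\sum_{i\ne j\in c}F\big(t_c(\lambda_i-\lambda_j)\big),\qquad\bar q=\frac1R\sum_c\bar q_c .$$

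We show that, when all cells have $n_c\ge n/\sqrt d$,

$$\hat q=\bar q+o_P(\ell^{-2}). \tag{10}$$

Condition on the split, the groups, and all edges meeting $\mathcal N_0$. The cells are then fixed and disjoint, and the $D_i$ are independent.

For $i\in c$, (9) gives $t_c^2\lambda_i=\Omega^2\vartheta_i^2/x_c^2=(1+o(1))\Omega^2$. Fix $u\in[-1,1]$, and put $t=ut_c$ and $\chi_i=(1+\mathrm it)^{D_i}$. Then

$$E\chi_i=\prod_{j\in\mathcal N_1}(1+\mathrm itP_{ij})=e^{\mathrm it\lambda_i}\big(1+O(\rho\ell^2)\big),$$

$$E|\chi_i|^2=\prod_{j\in\mathcal N_1}(1+t^2P_{ij})\le e^{t^2\lambda_i}\le M:=e^{(1-\delta)\Omega_*^2}.$$

The first formula gives $E\hat q=\bar q+O(\rho\ell^2)$. The error is $o(\ell^{-2})$ by (A3).

For the variance, write $e_i=\chi_i-E\chi_i$. The centered version of $\sum_{i\ne j\in c}\chi_i\bar\chi_j$ is

$$2\operatorname{Re}\sum_ie_i\sum_{j\ne i}E\bar\chi_j+\sum_{i\ne j}e_i\bar e_j .$$

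The first part has second moment $O(n_c^3M)$. The second has second moment $O(n_c^2M^2)$, because terms from distinct unordered pairs are orthogonal.

Apply Minkowski's inequality to the integral over $u$, and use independence between cells. This yields

$$\operatorname{Var}\hat q\le\frac C{R^2}\sum_c\Big(\frac M{n_c}+\frac{M^2}{n_c^2}\Big)\le C'\ell\Big(\frac Mn+\frac{\sqrt d\,M^2}{n^2}\Big)=O(\ell n^{-\delta}).$$

Chebyshev's inequality proves (10).

**Step 3: regular block models.** Suppose the model has $m\le(1-\epsilon)m_n^*$ blocks. Fix an ordering. If some cell has fewer than $n/\sqrt d$ nodes, the ordering is rejected, so assume otherwise.

Two nodes of $\mathcal N_2$ in the same block have equal $\lambda_i$ and equal $\bar Y_i$. By (9), they cannot lie in cells with different $k$. Nor can they lie in different windows for the same $k$, since those are at least $3r$ apart. Hence, if $m_c$ blocks meet cell $c$, then $\sum_cm_c\le m$.

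By the Cauchy–Schwarz inequality, at least $n_c^2/m_c-n_c$ ordered pairs of distinct nodes in $c$ share a block. Since $F\ge0$ and $F(0)=1$, we get $\bar q_c\ge1/m_c-1/n_c$.

A second application of Cauchy–Schwarz, together with $m_n^*=L/((1-\delta)h)$, gives

$$\bar q\ge\frac Rm-\frac{\sqrt d}n\ge(1-o(1))\frac{\sigma(1-\delta)}{(1+3\delta)(1-10\delta)}\,\frac hw .$$

Now

$$\sigma(1-\delta)(1+3\delta)^{-2}\ge(1-2\delta)(1-\delta)(1-6\delta)\ge1-9\delta.$$

So $\bar q$ exceeds $(1+3\delta)h/w$ by a fixed positive multiple of $h/w$. By (10), every ordering is rejected with probability tending to one, uniformly over the class.

**Step 4: the degree corrected model.** We use the following consequence of Theorem 4.2 of Lei and Rinaldo (2015). Suppose $B_0$ is fixed and nonsingular, all communities have size of order $n$, the degree parameters are bounded away from zero, and $n\rho/\log n\to\infty$. Then spherical $k$-median spectral clustering mislabels $o_P(n)$ nodes.

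Apply this to $\mathcal N_0$, and take the ordering that matches the true labels. By the law of large numbers,

$$\bar Y_i/|\bar Y_i|_1=v_{g_i}+o_P(1)\quad\text{uniformly in }i\in\mathcal N_2.$$

Also $\vartheta_i=\sigma_{g_i}\theta_i$, where $\sigma_k=\sigma+O_P(n^{-1/2})$ depends only on the parameters in $\mathcal N_1$. The endpoints of $\sigma_kI_k$ and $\sigma I_k$ thus differ by $o_P(1)$.

Consider a cell $c$ with window $W\subset\sigma I_k$. Let $W^+$ and $W^-$ be $W$ enlarged and shrunk by $r$ at each end. By (9), with probability tending to one, all cells satisfy

$$\{i\in\mathcal N_2:g_i=k,\ \vartheta_i\in W^-\}\subset c\subset\{i\in\mathcal N_2:g_i=k,\ \vartheta_i\in W^+\}. \tag{11}$$

Given the split and the parameters in $\mathcal N_1$, the pairs $(g_i,\vartheta_i)$ for $i\in\mathcal N_2$ are i.i.d. We have $W^+\subset\sigma_kI_k$ and $|W^+|=o(\sqrt d)$. By uniform continuity, their density on $\{k\}\times W^+$ is $(1+o(1))p_c$, for a number $p_c\asymp d^{-1/2}$.

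The left set in (11) therefore has expected size $(1+o(1))n_2p_c(w-2r)$. For any $\lambda$, the substitution $x=\vartheta^2/4$ gives

$$\int_{W^+}F\big(t_c(\lambda-\vartheta^2/4)\big)\,d\vartheta\le(1+o(1))\frac2{x_c}\cdot\frac{2\pi}{t_c}=(1+o(1))h .$$

Since $n_2p_ch\ge\sqrt n$ and $0\le F\le1$, we can apply Bernstein's inequality to sums over the left and right sets in (11), conditioning on $\lambda_i$ for the latter. A union bound shows that, with probability tending to one, for all $c$ and all $i\in c$,

$$n_c\ge(1-o(1))n_2p_c(w-2r),\qquad\sum_{j\in c,\,j\ne i}F\big(t_c(\lambda_i-\lambda_j)\big)\le(1+o(1))n_2p_ch .$$

The first bound has order $n\ell/\sqrt d$, so all cells are large enough. The two bounds together give

$$\bar q\le\frac{1+o(1)}{1-2\delta}\,\frac hw .$$

Since $\delta<1/6$, we have $1/(1-2\delta)<1+3\delta$. By (10), this ordering is accepted with probability tending to one. ∎

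### A.4 Proof of Corollary 2

By Theorem 1, Algorithm 1 outputs SBM with vanishing probability under $\tilde Q_n$. The mixing distribution of $\tilde Q_n$ therefore gives vanishing mass to models with at most $(1-\epsilon)m_n^*$ nonempty blocks.

The given procedure returns "DCBM with $K$ communities" with probability tending to one under $\tilde Q_n$. Hence it does so along some sequence of mixture components with more than $(1-\epsilon)m_n^*$ nonempty blocks.

Subtract $tI$ from the connectivity matrix of each such component, where $t\in(0,n^{-3})$ is not an eigenvalue. The matrix becomes nonsingular, and its entries stay in $[0,\rho]$. The law of the graph changes by at most $1/n$ in total variation. ∎

### A.5 Proof of Theorem 3

Put $N=2d+6\log n$ and $q=\lceil(\frac32N\log n)^{1/2}\rceil$. In each community, replace the law of $\psi_i$ by its Gauss quadrature with at most $q$ atoms. This gives an SBM with i.i.d. memberships and the stated number of blocks.

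In both models write $A_{ij}=Z_{ij}X_{ij}X_{ji}$, with $Z_{ij}\sim\mathrm{Bernoulli}(\rho B_0(g_i,g_j))$ and $X_{ij}\sim\mathrm{Bernoulli}(\psi_i)$. By Bernstein's inequality, all degrees of $Z$ are at most $N$, except with probability $1/n$. Condition on $g$ and such a $Z$. The vectors $(X_{ij}:Z_{ij}=1)$ are then independent across $i$.

The probability of an event for one such vector is a polynomial $H(\psi_i)$ of degree less than $n$. For complex $z$ it satisfies $|H(z)|\le(|z|+|1-z|)^N$. Substituting $z=\sin^2(\omega/2)$ gives $|z|+|1-z|=\cosh(\operatorname{Im}\omega)$.

Write $H(\sin^2(\omega/2))=\sum_jH_je^{\mathrm ij\omega}$. Shifting the line of integration in the formula for $H_j$ gives

$$|H_j|\le\inf_{t\ge0}e^{Nt^2/2-|j|t}=e^{-j^2/(2N)}.$$

The terms with $|j|<2q$ form a polynomial in $\psi_i$ of degree less than $2q$, which has the same mean in both models. The remaining terms change the mean by at most $4ne^{-2q^2/N}\le4n^{-2}$.

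Summing over the $n$ nodes and adding the exceptional probability for $Z$ gives $5/n$. ∎
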